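\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\gA}{\gamma_A}
\newcommand{\gB}{\gamma_{B1}}
\newcommand{\gC}{\gamma_{B2}}
\newcommand{\eB}{\varepsilon_{B1}}
\newcommand{\eC}{\varepsilon_{B2}}
\newcommand{\cP}{\mathcal{P}}

\title{Fairness Measurement with a Proxy Covariate:\\ Exact Error and Near-Optimal Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a conditional fairness gap can move when the covariate is replaced by a proxy. Prost et al.\ (2021) bounded this error using three parameters $\gamma$, which describe the precision and recall of the proxy, and two parameters $\varepsilon$, which describe how the outcome depends on its mistakes. We determine the worst-case error exactly, in closed form, for all values of the five parameters. The formula shows that the earlier bound fails as stated on an explicit set of parameters, and it improves strictly on the natural repair of that bound whenever the parameters are positive. We then ask whether another estimator can do better. If only the five parameters are known, plugging in the proxy is minimax optimal up to terms of second order in $\gamma$. If precision and recall are known in each group, an explicit correction essentially halves the leading term of the error and is optimal in the same sense. Under the original hypotheses, these two optimality statements require one inequality between the parameters. The inequality can be dropped if the true negatives of the proxy are left unconstrained.
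\end{abstract}

\section{Introduction}
\label{sec:intro}

A fairness audit often compares two groups only among examples that share the value of a covariate. One may wish to compare the rates at which comments are flagged within a single topic, or the rates at which items are recommended among those of high quality. Such covariates are expensive to label, so auditors commonly use the output of a classifier in their place. The audit is then only as reliable as our control of the error that this substitution introduces.

Let $y\in\{0,1\}$ be the prediction under audit, $\ell\in\{0,1\}$ the group, $v\in\{0,1\}$ the covariate and $\hat v\in\{0,1\}$ its proxy. The conditional statistical parity gap \cite{corbett} and its plug-in estimate are
\begin{align*}
G&=\Pr[y=1\mid v=1,\ell=1]-\Pr[y=1\mid v=1,\ell=0],\\
\hat G&=\Pr[y=1\mid \hat v=1,\ell=1]-\Pr[y=1\mid \hat v=1,\ell=0].
\end{align*}
Everything below also applies to conditional equal opportunity \cite{hardt,prost}, after conditioning all probabilities on a positive true label.

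Prost et al.\ \cite{prost} identified five parameters that govern $|G-\hat G|$. The error rates of the proxy are at most $\gA$. Precision and recall are within $\gB$ of each other in each group, and each varies by at most $\gC$ between groups. The outcome rates on false positives and on false negatives are within $\eB$ of each other. Finally, the outcome rates of the two groups differ by a common shift, up to $\eC$. With $m=\min(\gA,\gB,\gC)$, their main result \cite[Theorem 7.1]{prost} asserts that $|G-\hat G|$ is at most
\begin{equation}
\label{eq:U}
U=2m+\eC(2\gA+\gB)+\eB\gB .
\end{equation}
This leaves two questions. What is the true worst case under these hypotheses? And is $\hat G$ the right estimator?

In Section~\ref{sec:simple} we show by example that \eqref{eq:U} is not a valid bound in general, even up to a constant factor. The natural repair changes its last term:
\begin{equation}
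\label{eq:Uprime}
U'=2m+\eC(2\gA+\gB)+\eB\gC .
\end{equation}

In Section~\ref{sec:fixed} we compute the exact worst-case error of every individual proxy. In Section~\ref{sec:synthesis} we maximize over proxies and obtain our main result, Theorem~\ref{thm:main}, a closed form for the worst-case error $W$ under the hypotheses of \cite{prost}. When $\eC\le\eB$ it reads
\[
W=2m+2(\gA-m)\eC+(\gC-2\gB)_+(\eB-2\eC)_+ ,
\]
and a second expression covers $\eC\ge\eB$. Since $W$ is attained, no smaller bound on $|G-\hat G|$ in terms of the five parameters is possible.

In Section~\ref{sec:estimators} we allow arbitrary estimators. An auditor who knows only the five parameters can gain just $O(\gA^2)$ by abandoning $\hat G$. An auditor who knows the precision and recall in each group can gain more. We give a corrected estimator whose leading term is at most $m/(1-\gA)$ instead of $2m$, and whose worst-case error is within $O(\gA^2)$ of the best possible. Under the hypotheses of \cite{prost}, these two lower bounds are proved for $2\eC>\gC$. Section~\ref{sec:numbers} compares the bounds numerically.

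\medskip
\noindent\textbf{Note:} All statements concern population quantities, so sampling error must be added in applications. The parameters $\varepsilon$ cannot be verified without joint observations of $y$ and $v$, and are best treated as sensitivity parameters.

\section{Related Work}
\label{sec:related}

The closest work is that of Prost et al.\ \cite{prost}. The model, the conditions of Definition~\ref{def:conditions} and the error identity \eqref{eq:E} are theirs. Besides \eqref{eq:U}, they give the bounds $2\gA$, $2(\gB+\eB)$ and $2\gC+3\eC$ for the three conditions taken separately. We know of no later work that sharpens or corrects their combined bound.

\paragraph{Evaluating under uncertainty.}
Fogliato, G'Sell and Chouldechova \cite{fogliato} derive sharp bounds on group-wise error rates under one-sided label noise. Their label plays the role of our covariate, but the closeness conditions studied here are not part of their model. Fawkes et al.\ \cite{fawkes} bound fairness metrics under proxy labels and other measurement biases by solving polynomial programs numerically. A single instance of our problem could also be solved numerically, and for a fixed proxy it is a linear program. Our contribution is its solution in closed form for all parameters.

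A separate literature treats proxies for the sensitive attribute. Kallus, Mao and Zhou \cite{kallus} characterize the disparities compatible with the data, Bharti, Yi and Sulam \cite{bharti} give tight worst-case bounds for equalized odds, and Zhu et al.\ \cite{zhu} calibrate metrics computed from weak proxies. In those works the noise moves examples between groups, whereas here it acts within each group.

\paragraph{Optimal recovery.}
Section~\ref{sec:estimators} uses two classical ideas. One is to bound the minimax error from below by two hypotheses that produce the same data. The other is that, for a linear functional on a symmetric convex class, one should look for an affine estimator and a symmetric pair of hypotheses. The latter goes back to Smolyak and Bakhvalov \cite{bakhvalov}; see also Donoho and Liu \cite{donoho}. These ideas guide our constructions, but the proofs use no external results.

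\section{Notation and Preliminaries}
\label{sec:notation}

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Throughout, $\Pr[v=\hat v=1,\ell=l]>0$ for $l=0,1$.

\medskip
\noindent\textbf{Proxy performance.} Let
\[
p_l=\Pr[v=0\mid\hat v=1,\ell=l],\qquad r_l=\Pr[\hat v=0\mid v=1,\ell=l].
\]
Thus $1-p_l$ is the precision and $1-r_l$ the recall in group $l$. We call $\rho=(r_1,p_1,r_0,p_0)$ the \emph{profile} of the proxy.

\medskip
\noindent\textbf{Outcome rates.} Table~\ref{tab:cells} names the rate of $y=1$ in each cell of the confusion matrix. A cell of probability zero may be assigned any rate in $[0,1]$, and the conditions below need only hold for one such assignment. We write $\Delta a=a_1-a_0$, and similarly for $b,c,d$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc}
 & $v=0$ & $v=1$\\ \hline
$\hat v=1$ & $c_l$ & $a_l$\\
$\hat v=0$ & $d_l$ & $b_l$
\end{tabular}
\caption{The rates $\Pr[y=1\mid v,\hat v,\ell=l]$.}
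\label{tab:cells}
\end{table}

\begin{definition}[Conditions of Prost et al.\ \cite{prost}]
\label{def:conditions}
\leavevmode
\begin{itemize}
\item[A.] $p_l,r_l\le\gA$ for $l=0,1$.
\item[B1.] $|p_l-r_l|\le\gB$ and $|b_l-c_l|\le\eB$ for $l=0,1$.
\item[B2.] $|p_1-p_0|,|r_1-r_0|\le\gC$, and $\Delta a,\Delta b,\Delta c,\Delta d$ all lie within $\eC$ of some real number $g$.\footnote{The definition in \cite{prost} has $g>0$, while the simulations there use both signs. Requiring $g>0$ does not change the suprema in Theorems~\ref{thm:fixed} and~\ref{thm:main}. Replacing $y$ by $1-y$ reverses the sign of $g$, and if $g=0$ one can shrink all outcome rates slightly and then raise those of group $1$.}
\end{itemize}
\end{definition}

We take $\eB,\eC\in[0,1]$ and $0\le\gB,\gC\le\gA<1$. This loses nothing, because all $p_l,r_l$ are below $1$ and condition A already bounds their differences by $\gA$. A profile is \emph{admissible} if it satisfies the three $\gamma$ constraints.

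Let $\cP_4$ be the class of distributions satisfying A, B1 and B2. Neither $G$ nor $\hat G$ involves $d_l$, so we also consider the larger class $\cP_3$ in which B2 constrains only the three differences $\Delta a,\Delta b,\Delta c$. The subclasses with profile $\rho$ are $\cP_4(\rho)$ and $\cP_3(\rho)$. We abbreviate
\[
e=\eB\in[0,1],\qquad f=2\eC\in[0,2].
\]

\noindent\textbf{Main equations.} Define the \emph{contrasts} $x_l=b_l-a_l$ and $z_l=c_l-a_l$, and put $s_1=x_1-z_1$ and $s_0=z_0-x_0$. In group $l$, the rate of $y=1$ is $a_l+r_lx_l$ given $v=1$, and it is $\hat\mu_l=a_l+p_lz_l$ given $\hat v=1$. Hence
\begin{equation}
\label{eq:E}
G-\hat G=E:=(r_1x_1-p_1z_1)-(r_0x_0-p_0z_0).
\end{equation}
A set of numbers lies within $\eC$ of a common point exactly when its diameter is at most $f$. So the $\varepsilon$ constraints of $\cP_3$ are equivalent to
\begin{equation}
\label{eq:ef}
|s_0|,\,|s_1|\le e,\qquad |x_1-x_0|,\ |z_1-z_0|,\ |s_0+s_1|\le f.
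\end{equation}
Let $Q_L$ be the set of $(x,z)\in[-L,L]^4$ satisfying \eqref{eq:ef}.

\begin{lemma}
\label{lem:reduction}
Let $\rho$ be admissible. The contrasts of every distribution in $\cP_3(\rho)$ lie in $Q_1$. Conversely, every point of $Q_1$ arises from a distribution in $\cP_4(\rho)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:ef}. For the second, let the groups be equally likely. Within group $l$, give the cells $(v,\hat v)=(1,1),(0,1),(1,0)$ the masses
\begin{equation}
\label{eq:masses}
\pi(1-p_l),\qquad \pi p_l,\qquad \pi(1-p_l)r_l/(1-r_l),
\end{equation}
where $\pi>0$ is small, and give the rest to $(0,0)$. This realizes $\rho$. Set $a_l=d_l=-\min(0,x_l,z_l)$, $b_l=a_l+x_l$ and $c_l=a_l+z_l$. These lie in $[0,1]$ because $\{0,x_l,z_l\}$ has diameter at most $1$. Since $\Delta d=\Delta a$, the distribution is in $\cP_4(\rho)$.
\end{proof}

We will use two symmetries. The \emph{swap} exchanges the two groups. The \emph{mirror} exchanges $(r_l,x_l)$ with $(p_l,z_l)$ for both $l$. Each preserves admissibility and $Q_L$, and each changes the sign of $E$.

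\section{Simple cases}
\label{sec:simple}

Two special cases exhibit the effects that the general formula has to capture.

\subsection{Case 1: precision equals recall.}
Suppose that $p_l=r_l$ and that the outcome rates of group $1$ are an exact shift of those of group $0$. Then \eqref{eq:E} gives $G-\hat G=(p_1-p_0)(b_0-c_0)$.

For example, take $p_1=r_1=0.2$, $p_0=r_0=0.1$, $(a_0,b_0,c_0,d_0)=(0.4,0.7,0.2,0.4)$ and the shift $g=0.1$. Then $G=0.13$ and $\hat G=0.08$. The conditions hold with $\gA=0.2$, $\gB=0$, $\gC=0.1$, $\eB=0.5$ and every $\eC\ge0$. The error is $0.05$, while $U=0.4\,\eC$ is arbitrarily small.

The discrepancy traces to a step in the proof of \cite[Theorem 7.1]{prost} where $p_1-p_0$ is bounded by $\gB$, although it is controlled by $\gC$. That substitution turns \eqref{eq:U} into \eqref{eq:Uprime}.

\subsection{Case 2: $\eB=\eC=0$.}
Now all four contrasts equal one number $x\in[-1,1]$, and $G-\hat G=\big((r_1-p_1)-(r_0-p_0)\big)x$. With $x=1$ and $\rho=(\gA,\gA-m,\gA-m,\gA)$ the error is $2m$. For a given $a_l$, however, $x$ is confined to $[-a_l,1-a_l]$. This interval is half as long as $[-1,1]$, and the observed rate $\hat\mu_l$ nearly determines its position.

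\subsection{Key take-aways.}
By Case 1, a valid bound needs a term that couples $\gC$ with $\eB$. By Case 2, the term $2m$ cannot be lowered for $\hat G$, but recentering the contrasts might halve it. The next section treats both the plug-in and the recentered error.

\section{Bounds for a fixed proxy}
\label{sec:fixed}

For a profile $\rho$, let $u_l=r_l-p_l$, $n_l=\min(p_l,r_l)$ and $N_l=\max(p_l,r_l)$. Let $\omega$ be the median of $0,u_0,u_1$. It is the part of the imbalance $u_l$ that the two groups share, and it vanishes unless $u_0u_1>0$. Put
\[
D=|u_1-u_0|,\qquad j=|n_1-n_0|,\qquad J=\big(\max(|r_1-r_0|,|p_1-p_0|)-D\big)_+ .
\]
For $L\ge1/2$ define
\begin{equation}
\label{eq:H}
H_L(\rho)=LD+|\omega|\min(f,2L)+\min(n_0,n_1)\min(2e,f)+j\min(e,f)+J(e-f)_+ .
\end{equation}
This quantity is invariant under the swap and the mirror.

\begin{theorem}
\label{thm:fixed}
For every admissible $\rho$,
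\[
\max_{\cP_4(\rho)}|G-\hat G|=\max_{\cP_3(\rho)}|G-\hat G|=H_1(\rho).
\]
\end{theorem}

The only term of $H_1$ that survives at $\eB=\eC=0$ is $D$. So what matters most is that the difference between precision and recall be the same in both groups.

The theorem follows from Lemma~\ref{lem:reduction} and the two lemmas below, applied with $L=1$ and $\xi_0=\xi_1=0$. Other values of $L$ and $\xi$ are needed in Section~\ref{sec:estimators}.

We first record some identities. Let $k_l=|u_l-\omega|=|u_l|-|\omega|$, so that $D=k_0+k_1$. If $n_1\ge n_0$, then
\begin{equation}
\label{eq:cross}
\{r_1-r_0,\ p_1-p_0\}=\{j+k_1,\ j-k_0\},\qquad J=(j-k_0)_+ .
\end{equation}
Indeed, $r_l=n_l+(u_l)_+$ and $p_l=n_l+(u_l)_-$. If $u_1\ge0\ge u_0$, the two differences are $j+k_1$ and $j-k_0$. If $u_0,u_1>0$, they are $j+k_1-k_0$ and $j$, and $k_0k_1=0$. The mirror covers the other signs. The formula for $J$ follows from $\max(j+k_1,|j-k_0|)-D=\max(j-k_0,-j-k_1)$.

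\subsection{The upper bound}
Let $\omega_L=\omega$ if $f\le2L$, and $\omega_L=0$ otherwise. Put $\theta_l=u_l-\omega_L$.

\begin{lemma}
\label{lem:upper}
Suppose that $(x,z)$ satisfies \eqref{eq:ef}, and that $|x_l-\xi_l|,|z_l-\xi_l|\le L$ for some real numbers $\xi_0,\xi_1$. Then
\[
|E-\theta_1\xi_1+\theta_0\xi_0|\le H_L(\rho).
\]
\end{lemma}

\begin{proof}
By the swap we may assume $n_1\ge n_0$. By negating $x,z,\xi$, it suffices to bound the expression from above. Let $w_l=x_l$ if $u_l\ge0$, and $w_l=z_l$ otherwise. Then
\begin{equation}
\label{eq:split}
r_lx_l-p_lz_l=n_l(x_l-z_l)+u_lw_l ,
\end{equation}
and therefore
\[
E-\theta_1\xi_1+\theta_0\xi_0=n_1s_1+n_0s_0+\omega_L(w_1-w_0)+\theta_1(w_1-\xi_1)-\theta_0(w_0-\xi_0).
\]
If $\omega_L\ne0$, then $u_0$ and $u_1$ have the same sign, so $w_1-w_0$ is $x_1-x_0$ or $z_1-z_0$. Thus $\omega_L(w_1-w_0)\le|\omega_L|f$. Clearly $\theta_1(w_1-\xi_1)\le|\theta_1|L$. For the last term we claim that
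\[
-\theta_0(w_0-\xi_0)\le|\theta_0|\big(L-(s_0)_-\big).
\]
If $u_0\ge0$, then $\theta_0\ge0$, and $\xi_0-x_0=\xi_0-z_0+s_0$ is at most both $L$ and $L+s_0$. If $u_0<0$, then $\theta_0\le0$, and the same is true of $z_0-\xi_0=x_0-\xi_0+s_0$. This proves the claim.

For either value of $\omega_L$ we have $|\theta_0|\ge k_0$ and $L(|\theta_0|+|\theta_1|)+|\omega_L|f=LD+|\omega|\min(f,2L)$. Hence
\begin{equation}
\label{eq:middle}
E-\theta_1\xi_1+\theta_0\xi_0\le LD+|\omega|\min(f,2L)+n_0(s_0+s_1)+js_1-k_0(s_0)_- .
\end{equation}
By \eqref{eq:ef}, $s_0+s_1\le\min(2e,f)$ and $(s_0)_-\ge(s_1-f)_+$. Using $s_1\le e$ and \eqref{eq:cross},
\[
js_1-k_0(s_1-f)_+=j\min(s_1,f)+(j-k_0)(s_1-f)_+\le j\min(e,f)+J(e-f)_+ .
\]
Substituting in \eqref{eq:middle} gives $H_L(\rho)$.
\end{proof}

\subsection{A matching construction}

\begin{lemma}
\label{lem:attain}
For every $L\ge1/2$ there is a point of $Q_L$ with $|E|=H_L(\rho)$.
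\end{lemma}

\begin{proof}
By the swap we may assume $n_1\ge n_0$. By the mirror we may also assume that either $u_1\ge0\ge u_0$ or $u_0,u_1>0$. Choose
\[
s_1=\begin{cases}e&\text{if }J>0,\\ \min(e,f)&\text{if }J=0,\end{cases}
\qquad s_0=\min(2e,f)-s_1 .
\]
If $f\ge e$, then $s_1=e$ and $s_0=\min(e,f-e)$. If $f<e$, then $s_0=f-s_1\in[-e,0]$. In both cases
\begin{equation}
\label{eq:sfacts}
0\le s_1\le e,\qquad |s_0|\le e,\qquad (s_0)_+\le f,\qquad (s_0)_-=(s_1-f)_+ ,
\end{equation}
and the right side of \eqref{eq:middle} equals $H_L(\rho)$. It remains to find a point of $Q_L$ with these values of $s_0,s_1$ at which $E$ equals that right side.

\emph{Suppose $u_1\ge0\ge u_0$}, so that $\omega=0$. Take
\[
x_1=L,\qquad z_1=L-s_1,\qquad x_0=L-(s_0)_+,\qquad z_0=L-(s_0)_- .
\]
These lie in $[L-1,L]\subseteq[-L,L]$. Also $x_1-x_0=(s_0)_+$ and $z_0-z_1=\min(s_1,f)$ lie in $[0,f]$. By \eqref{eq:split}, $E=n_1s_1+n_0s_0+k_1L+k_0(L-(s_0)_-)$, as required.

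\emph{Suppose $u_0,u_1>0$}, so that $k_0k_1=0$. Let $F=\min(f,2L)$. Take $x_0=L-F$ if $k_0=0$, and $x_0=-L+(s_0)_-$ otherwise. Then set
\[
x_1=x_0+F,\qquad z_1=x_1-s_1,\qquad z_0=x_0+s_0 .
\]
By \eqref{eq:sfacts} and $e\le2L$, we have $(s_0)_+\le F$ and $s_1\le F+(s_0)_-$. So all four numbers lie in $[x_0-(s_0)_-,\,x_1]$. This interval has length $F+(s_0)_-$, which equals $F$ or $s_1$ and is therefore at most $2L$. Its right endpoint is $L$ or its left endpoint is $-L$, so it is contained in $[-L,L]$. The differences $x_1-x_0=F$ and $z_1-z_0=F-\min(2e,f)$ are at most $f$ in absolute value. Finally, \eqref{eq:split} gives
\[
E=n_1s_1+n_0s_0+\omega F+k_1x_1-k_0x_0,
\]
and $k_1x_1-k_0x_0=LD-k_0(s_0)_-$ for either choice of $x_0$.
\end{proof}

\section{Synthesis: The exact bound.}
\label{sec:synthesis}

We now let the proxy range over all admissible profiles.

\begin{theorem}
\label{thm:main}
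Let $m=\min(\gA,\gB,\gC)$. The maximum of $|G-\hat G|$ over all distributions satisfying A, B1 and B2 is the following number $W$. If $\eC\le\eB$, then
\begin{equation}
\label{eq:W1}
W=2m+2(\gA-m)\eC+(\gC-2\gB)_+(\eB-2\eC)_+ .
\end{equation}
If $\eC\ge\eB$, then
\begin{equation}
\label{eq:W2}
\begin{split}
W=2\gA\eB+\max\big\{&\,2m(1-\eB),\\
&\,2\gB(\eC-\eB)+m(1+\eB-2\eC)_++m(1-2\eC)_+\big\}.
\end{split}
\end{equation}
The maximum over the larger class $\cP_3$ is the same.
\end{theorem}

For fixed $\gB$ and $\gC$, the error rate $\gA$ enters $W$ only through $2\gA\min(\eB,\eC)$. Either closeness condition is therefore enough to damp it, whereas in \eqref{eq:U} and \eqref{eq:Uprime} only $\eC$ does so. Moreover, in the range $\eC\le\eB$, the parameter $\eB$ has no effect unless both $\gC>2\gB$ and $\eB>2\eC$.

The theorem also gives the sharp forms of the separate bounds in \cite{prost}. Dropping B2, by setting $\gC=\gA$ and $\eC=1$, gives $2\gB+2(\gA-\gB)\eB$ in place of $2(\gB+\eB)$. Dropping B1 gives $2\gC+2(\gA-\gC)\eC$ in place of $2\gC+3\eC$.

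\begin{proof}
By Theorem~\ref{thm:fixed} we must maximize $H_1(\rho)$ over admissible $\rho$. Since $D\le|u_0|+|u_1|\le2\gB$ and $D=|(r_1-r_0)-(p_1-p_0)|\le2\gC$, we always have
\begin{equation}
\label{eq:D}
D\le2m .
\end{equation}
Fix $\rho$, assume $n_1\ge n_0$ by the swap, and view $H_1(\rho)$ as a function $h(e,f)$ on $[0,1]\times[0,2]$. The lines $f=e$ and $f=2e$ cut this rectangle into three triangles, and by \eqref{eq:H} the function $h$ is affine on each. Its values at their vertices are
\begin{gather*}
h(0,0)=D,\qquad h(1,0)=D+J,\qquad h(1,1)=D+|\omega|+n_1,\\
h(1,2)=N_0+N_1,\qquad h(0,2)=|u_0|+|u_1| .
\end{gather*}

\emph{Upper bound for $f\le2e$.} The right side of \eqref{eq:W1} is also affine on each of the two triangles that form this region. Its values at $(0,0)$, $(1,0)$, $(1,1)$, $(1,2)$ are
\[
2m,\qquad\max(2m,\gC),\qquad\gA+m,\qquad2\gA .
\]
It suffices to compare $h$ with these four values. The first two comparisons follow from \eqref{eq:D} and the definition of $J$, and the last from condition A. For the third,
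\[
h(1,1)=N_1+k_0=N_0+(j+k_1).
\]
Here $k_0\le\gB$, and $j+k_1\le\gC$ by \eqref{eq:cross}. Hence $h(1,1)\le\gA+m$.

\emph{Attainment for $f\le2e$.} The admissible profile $\rho^*=(\gA,\gA-m,\gA-m,\gA)$ has $D=2m$ and $\omega=j=J=0$. So for all $e$ and $f$,
\begin{equation}
\label{eq:rhostar}
H_1(\rho^*)=2m+(\gA-m)\min(2e,f).
\end{equation}
This equals \eqref{eq:W1} unless $\gC>2\gB$ and $f<e$. In that case $m=\gB$, and we use the admissible profile
\[
(\gA,\ \gA-\gB,\ \gA-\gC,\ \gA-\gC+\gB).
\]
It has $D=2m$, $\omega=0$, $n_1=\gA-m\ge n_0$ and $J=\gC-2\gB$. Thus $H_1=2m+(\gA-m)f+J(e-f)$, which is \eqref{eq:W1}.

\emph{Upper bound for $f\ge2e$.} Interpolating between $(0,0)$, $(0,2)$ and $(1,2)$ gives
\begin{equation}
\label{eq:third}
h=(1-f/2)\,D+(f/2-e)\big(|u_0|+|u_1|\big)+e\,(N_0+N_1),
\end{equation}
with nonnegative weights. If $u_0u_1\le0$, then $|u_0|+|u_1|=D\le2m$. So $h\le2\gA e+2m(1-e)$, which is the first alternative in \eqref{eq:W2}.

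Suppose instead that $u_0u_1>0$. Then $|u_0|+|u_1|=2\max_l|u_l|-D\le2\gB-D$. Write $D=D_1+D_2$ with $D_1=\min(D,m)$. By \eqref{eq:D}, both $D_1$ and $D_2$ lie in $[0,m]$.

We claim that $D_2\le|N_1-N_0|$. If $m=\gB$, then $D\le\max_l|u_l|\le m$ and $D_2=0$. Otherwise $m=\gC$. Because $u_0$ and $u_1$ have the same sign, $D=|(N_1-N_0)-(n_1-n_0)|$, and $n_1-n_0$ is either $p_1-p_0$ or $r_1-r_0$. So $D\le|N_1-N_0|+m$, which proves the claim.

It follows that $N_0+N_1\le2\gA-D_2$. Substituting in \eqref{eq:third},
\[
h\le\Phi(D_1,D_2):=2\gA e+\gB(f-2e)+D_1(1+e-f)+D_2(1-f).
\]
The maximum of $\Phi$ over $[0,m]^2$ is the second alternative in \eqref{eq:W2}.

\emph{Attainment for $f\ge2e$.} By \eqref{eq:rhostar}, $\rho^*$ attains the first alternative. For the second, take any $D_1,D_2\in[0,m]$ and the profile
\[
(\gA,\ \gA-\gB,\ \gA-D_2,\ \gA-\gB+D_1).
\]
It has $u_1=\gB$ and $u_0=\gB-D_1-D_2\in[-\gB,\gB]$, and it is admissible. Moreover $D=D_1+D_2$, $|u_0|+|u_1|\ge2\gB-D$ and $N_0+N_1\ge2\gA-D_2$. Formula \eqref{eq:third} is symmetric in the groups, so it applies and gives $h\ge\Phi(D_1,D_2)$.
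\end{proof}

We can now say exactly how the earlier bounds relate to the truth.

\begin{corollary}
\label{cor:compare}
The repaired bound \eqref{eq:Uprime} is valid, and
\[
U'-W\ \ge\ \eC(2m+\gB)+\eB\min(\gC,2\gB).
\]
The bound \eqref{eq:U} fails for some distribution in $\cP_4$ if and only if
\[
\eB>2\eC\qquad\text{and}\qquad\gC(\eB-2\eC)>\gB(3\eB-\eC).
\]
\end{corollary}

\begin{proof}
The right side of \eqref{eq:W1} bounds $W$ also when $\eC\ge\eB$. Indeed, both positive parts in \eqref{eq:W2} are then at most $1-\eC$, and $m\le\gB\le\gA$. So both alternatives are at most $2m+2(\gA-m)\eC$. The first claim follows by replacing $(\eB-2\eC)_+$ with $\eB$.

If the last term of \eqref{eq:W1} vanishes, the same bound gives $W\le U$. Otherwise $m=\gB$ and $W-U=\gC(\eB-2\eC)-\gB(3\eB-\eC)$. Finally, the two stated inequalities imply $\gC>3\gB$, so under them that term does not vanish.
\end{proof}

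\section{Alternate estimators}
\label{sec:estimators}

Theorem~\ref{thm:main} settles the worst case of $\hat G$, so any further gain must come from a different estimator. For $i\in\{3,4\}$ define the minimax errors
\[
R_i=\inf_T\sup_{\cP_i}|T-G|,\qquad R_i(\rho)=\inf_T\sup_{\cP_i(\rho)}|T-G| .
\]
In $R_i$, the estimator $T$ is any function of the five parameters and the law of $(y,\hat v,\ell)$. In $R_i(\rho)$, it may also use the law of $(v,\hat v,\ell)$, and in particular $\rho$. Both lower bounds rest on the following lemma, which hides given contrasts behind data in which $y$ is independent of $\hat v$ within each group.

\begin{lemma}
\label{lem:hide}
Let $\rho$ be admissible, $(x,z)\in Q_1$ and $0<\lambda<1$. Suppose that $\kappa_0,\kappa_1$ are such that
\[
a_l=\kappa_l-\lambda p_lz_l,\qquad b_l=a_l+\lambda x_l,\qquad c_l=a_l+\lambda z_l
\]
all lie in $(0,1)$. For all small $\pi>0$ there is a distribution in $\cP_3(\rho)$, with equally likely groups and masses \eqref{eq:masses}, such that
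\[
\Pr[\hat v=1\mid\ell]=\pi,\qquad\Pr[y=1\mid\hat v,\ell=l]=\kappa_l,\qquad G-\hat G=\lambda E .
\]
If $f>\gC$ and $(x,z)$ satisfies \eqref{eq:ef} with $f-\gC$ in place of $f$, the distribution lies in $\cP_4(\rho)$ for all small $\pi$.
\end{lemma}

\begin{proof}
We have $(1-p_l)a_l+p_lc_l=\kappa_l$, so $\kappa_l\in(0,1)$. Let $q_l=\Pr[v=1\mid\hat v=0,\ell=l]$ and set $d_l=(\kappa_l-q_lb_l)/(1-q_l)$. As $\pi\to0$ we have $q_l\to0$ and $d_l\to\kappa_l$, so $d_l\in(0,1)$ for small $\pi$. The contrasts are $\lambda(x,z)\in Q_1$, which proves the first claim.

For the second, the interval spanned by $\Delta a,\Delta b,\Delta c$ has length at most $\lambda(f-\gC)$. It contains
\[
(1-p_1)\Delta a+p_1\Delta c=\kappa_1-\kappa_0-\lambda(p_1-p_0)z_0 ,
\]
which is within $\lambda\gC$ of $\kappa_1-\kappa_0=\lim_{\pi\to0}\Delta d$. The diameter of $\{\Delta a,\Delta b,\Delta c,\Delta d\}$ therefore has a limit of at most $\lambda f<f$.
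\end{proof}

The slope of \eqref{eq:H} in $f$ is at most $|\omega|+\max(n_0,n_1)\le\gA$. Consequently,
\begin{equation}
\label{eq:loss}
\text{replacing $f$ by $f-\gC$ lowers $H_L(\rho)$, and hence $W$, by at most $\gA\gC$.}
\end{equation}

\subsection{Unknown precision and recall}

\begin{theorem}
\label{thm:unknown}
We have $W/(1+\gA)\le R_3\le W$. If $2\eC>\gC$, then also
\[
\frac{W-\gA\gC}{1+\gA}\le R_4\le W .
\]
\end{theorem}

Since $W\le2\gA$, the two sides differ by $O(\gA^2)$. Up to this order, the error in Theorem~\ref{thm:main} comes from missing information and not from the choice of $\hat G$.

\begin{proof}
The upper bounds are attained by $\hat G$. For the lower bound on $R_3$, choose an admissible $\rho$ and $(x,z)\in Q_1$ with $|E|=W$. We apply Lemma~\ref{lem:hide} to this configuration and to its mirror, with the same $\lambda$, $\kappa_l$ and $\pi$.

Let $S_l=\{0,x_l,z_l\}$. The outcome rates required in group $l$ form the sets $\kappa_l+\lambda(S_l-p_lz_l)$ and $\kappa_l+\lambda(S_l-r_lx_l)$. The set $S_l$ has diameter at most $1$, and $|r_lx_l-p_lz_l|\le n_l+|u_l|\le\gA$ by \eqref{eq:split}. So the union has diameter at most $\lambda(1+\gA)$. For $\lambda<1/(1+\gA)$, a suitable $\kappa_l$ places it inside $(0,1)$.

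The two resulting distributions have the same law of $(y,\hat v,\ell)$, and their true gaps are $\hat G\pm\lambda W$. Any estimator errs by at least $\lambda W$ on one of them. Now let $\lambda$ increase to $1/(1+\gA)$. For $R_4$, start from a configuration that is extremal for $f-\gC$, and use \eqref{eq:loss} and the last claim of Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Known precision and recall}

Let $\bar p=\max(p_0,p_1)$ and $L=1/(2(1-\bar p))$. With $\theta_l=u_l-\omega_L$ as in Lemma~\ref{lem:upper}, define the \emph{corrected estimator}
\begin{equation}
\label{eq:corrected}
\tilde G=\hat G+\theta_1\frac{1/2-\hat\mu_1}{1-p_1}-\theta_0\frac{1/2-\hat\mu_0}{1-p_0}.
\end{equation}
It uses only $\rho$, $\eC$ and the two observed rates $\hat\mu_l=\Pr[y=1\mid\hat v=1,\ell=l]$.

\begin{theorem}
\label{thm:known}
For every admissible $\rho$,
\[
\frac{H_{1/2}(\rho)}{1+\bar p}\ \le\ R_3(\rho)\ \le\ \sup_{\cP_3(\rho)}|G-\tilde G|\ \le\ H_L(\rho)\ \le\ \frac{H_{1/2}(\rho)}{1-\bar p}.
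\]
If $2\eC>\gC$, then also $(H_{1/2}(\rho)-\gA\gC)/(1+\bar p)\le R_4(\rho)\le R_3(\rho)$.
\end{theorem}

Compared with Theorem~\ref{thm:fixed}, the leading term drops from $D$ to $D/(2(1-\bar p))$. If both precisions are at least $1/2$, no other term increases.

\begin{proof}
Put $\xi_l=(1/2-\hat\mu_l)/(1-p_l)$. From $\hat\mu_l=(1-p_l)a_l+p_lc_l$ we get
\[
(1-p_l)(x_l-\xi_l)=(1-p_l)b_l+p_lc_l-\tfrac12,\qquad(1-p_l)(z_l-\xi_l)=c_l-\tfrac12 .
\]
Both right sides lie in $[-\frac12,\frac12]$, so $|x_l-\xi_l|,|z_l-\xi_l|\le L$. Since $G-\tilde G=E-\theta_1\xi_1+\theta_0\xi_0$, Lemma~\ref{lem:upper} gives $|G-\tilde G|\le H_L(\rho)$. The inequality $H_L\le2L\,H_{1/2}$ holds term by term in \eqref{eq:H}.

For the lower bound, Lemma~\ref{lem:attain} gives $(x,z)\in Q_{1/2}$ with $|E|=H_{1/2}(\rho)$. Both $|p_lz_l|$ and $|(1-p_l)z_l|$ are at most $\frac12$, and
\[
|x_l-p_lz_l|\le(1-p_l)|x_l|+p_l|x_l-z_l|\le\tfrac12(1+\bar p).
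\]
So for $\lambda<1/(1+\bar p)$, Lemma~\ref{lem:hide} applies with $\kappa_0=\kappa_1=\frac12$ to both $(x,z)$ and $(-x,-z)$. With a common $\pi$, the two distributions share the laws of $(y,\hat v,\ell)$ and of $(v,\hat v,\ell)$. Their true gaps are $\pm\lambda H_{1/2}(\rho)$. Letting $\lambda$ increase to $1/(1+\bar p)$ gives the bound on $R_3(\rho)$. For $R_4(\rho)$, repeat the argument with $f-\gC$ and use \eqref{eq:loss}.
\end{proof}

The gain can also be stated in terms of the five parameters, for direct comparison with \eqref{eq:W1}.

\begin{corollary}
If $\eC\le\eB\le1/2$, then every distribution in $\cP_3$ satisfies
\[
|G-\tilde G|\le\frac{m}{1-\gA}+2(\gA-m)\eC+(\gC-2\gB)_+(\eB-2\eC)_+ .
\]
\end{corollary}

\begin{proof}
Let $L'=1/(2(1-\gA))$. Then $L\le L'$, so $H_L\le H_{L'}$. By \eqref{eq:H}, $H_{L'}$ at $(e,f)$ equals $L'$ times $H_1$ at $(e/L',f/L')$. Since $f/L'\le2e/L'\le2$, formula \eqref{eq:W1} applies at that point.
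\end{proof}

\section{Numerical comparison}
\label{sec:numbers}

\noindent\textbf{Setup:} We evaluate the formulas at the profile used in the simulations of \cite{prost}, namely $\rho=(0.09,0.07,0.10,0.05)$. It has $\gA=0.1$, $\gB=0.05$ and $\gC=0.02$. By Corollary~\ref{cor:compare}, the bound $U$ is valid at these values.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$\eB$&$\eC$&$U$&$U'$&$W$&$H_1(\rho)$&$H_L(\rho)$\\
\midrule
0.2&0.1&0.075&0.069&0.056&0.048&0.035\\
0.2&0.2&0.100&0.094&0.072&0.062&0.049\\
0.2&0.4&0.150&0.144&0.072&0.070&0.057\\
0.2&1.0&0.300&0.294&0.120&0.094&0.062\\
1.0&0.2&0.140&0.110&0.072&0.066&0.053\\
\bottomrule
\end{tabular}
\caption{The earlier bound $U$, its repair $U'$, the exact worst case $W$ of $\hat G$, its exact worst case $H_1$ for this proxy, and the guarantee $H_L$ for $\tilde G$ (rounded up).}
\label{tab:numbers}
\end{table}

\noindent\textbf{Results:} In Table~\ref{tab:numbers} the gain is largest when the assumptions on $\varepsilon$ are weak. At $\eB=0.2$, relaxing $\eC$ from $0.2$ to $0.4$ raises $U$ by half and leaves the true worst case unchanged. At $\eC=1$, the smallest of the bounds in \cite{prost} is $2\gA=0.2$, while the corrected estimator guarantees $0.062$.

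\section{Conclusion}

We have determined the worst-case error of a proxy-based fairness gap under the conditions of Prost et al., both for each proxy and over all admissible proxies. The formula corrects and sharpens their main theorem, and it cannot be improved for the plug-in estimator. When precision and recall are known, the correction \eqref{eq:corrected} essentially halves the leading term.

Our minimax bounds match only up to terms of order $\gA^2$. On the class $\cP_4$ we have proved the lower bounds only for $2\eC>\gC$. For smaller $\eC$, the examples with $\hat v=0$ can carry information about the shift $g$, and we leave open how much an estimator can gain from them.

\end{document}
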